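# Nonlinear Approximation Problems in an Abstract Norm Whose Local Solutions Are Always Global

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\Omega\subset R^n$ be open and convex, and let $R^m$, $m\ge2$, carry an arbitrary norm. A continuous map $r:\Omega\to R^m$ will be called a *model*. Given data $b\in R^m$ and a convex set $K\subset\Omega$, the problem of best approximation is

$$\text{(P)}\qquad\text{minimize }\ \|r(x)-b\|\quad\text{subject to }\ x\in K.$$

Suppose that $K$ is given by $g(x)\ge0$ with $g$ concave, and that $r$ and $g$ have Jacobians $A$ and $G$. Watson [14] showed that, under a constraint qualification, a solution satisfies

$$v^TA=\lambda^TG,\qquad\lambda^Tg=0\qquad\text{for some }\lambda\ge0,\ v\in\partial\|r(x)-b\|.\tag{1.1}$$

He proved that (1.1) is sufficient when the objective is convex, and obtained his simplest dual problem when $r$ is affine. In practice the model is chosen before the data, and convexity for every $b$ forces $r$ to be affine (Section 2). Yet (1.1) is sufficient for all data for some nonlinear models, such as rational functions in the $L_\infty$ norm. We ask for which norms and models this can happen.

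Call $r$ *admissible* if, for every $b$ and $K$, each local solution of (P) is a global one. A local solution on a segment satisfies (1.1), so a differentiable model is admissible whenever (1.1) is sufficient for all $b$ and all affine $g$.

Two kinds of model are to be expected. Call a continuous real function *flat* if on each segment it is constant or strictly monotone. A *curve model* has the form $\gamma(\varphi(x))$, with $\varphi$ flat and $\gamma$ a curve, and so has only one effective parameter. A *projective model* has the form $(Mx+c)/\ell(x)$, with $\ell$ affine and positive on $\Omega$. It is admissible in every norm, and becomes affine after a projective change of parameters [5]. An admissible model of neither kind will be called *exceptional*.

Let $E$ be the set of exposed points of the dual unit ball. Our main result (Theorem 3) is that **a norm has an exceptional model if and only if one of the following conditions holds.**

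(C1) There are independent $u_1,u_2\in R^m$ such that
$$(v^Tu_1)\,(v^Tu_2)\,\big(v^T(u_1+u_2)\big)=0\qquad\text{for all }v\in E.$$

(C2) There are an $m\times2$ matrix $L$ of rank 2 and a nonzero homogeneous quadratic map $q:R^2\to R^m$ such that, for every $v\in E$,
$$v^Tq(x)\equiv c_v(v^TLx)^2\qquad\text{with }\ |c_v|\,\|L^Tv\|_2\le1.$$

When (C1) fails we find every admissible model other than the curve models (Theorem 2). Although only continuity is assumed, each is a polynomial of a special form in suitable projective parameters. We also determine the norms that have an injective, admissible, nonprojective model with $n=m$ (Theorem 4). The $L_1$ norm satisfies (C1), but its analytic exceptional models have ranges in affine subspaces of dimension three (Theorem 5). We do not list all exceptional models for a general norm satisfying (C1).

Differentiable flat functions without critical points are the pseudolinear functions studied by Chew and Choo [6]. Projective residuals underlie the quasiconvex methods of computer vision [10], and the role of extreme functionals in Lemma 2 is familiar from the theory of suns [4]. For smooth norms our conclusion is essentially the local fundamental theorem of projective geometry. Versions of that theorem for restricted families of lines are given by Artstein-Avidan and Slomka [1]. The closest result to Theorem 4 that we know is Tohăneanu's classification [13] of rank three arrangements with a quadratic logarithmic vector field, which may be viewed as an infinitesimal analogue for $m=3$. The algebraic first half of Lemma 4 is a form of the classical converse of Abel's theorem [2, 8, 11], and the use of moments to prove it goes back to Darboux (see also [15]). We include a proof for continuous functions. The classification comes from combining it with a Galois argument and the Sylvester–Gallai theorem.

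We write $\varphi_v(x)=v^Tr(x)$. A vector $v$ lies in $E$ exactly when $\partial\|w\|=\{v\}$ for some $w$, and the closure $\bar E$ contains all extreme points of the dual ball [12, Sections 18 and 25]. Conditions (C1) and (C2) pass from $E$ to $\bar E$. A *projective change of parameters* is a projective transformation which is finite on $\Omega$. It preserves segments, and hence flatness and admissibility.

## 2. Conditions for Admissibility

**Lemma 1.** *Each level set of a nonconstant flat function $\varphi$ is the intersection of $\Omega$ with a hyperplane. This hyperplane, the* leaf *through $x$, depends continuously on $x$.*

*Proof.* Through each point passes a chord on which $\varphi$ is strictly monotone. Hence every point where $\varphi=c$ lies in the closures of both of the disjoint open convex sets $\{\varphi<c\}$ and $\{\varphi>c\}$. A separating hyperplane therefore meets $\Omega$ exactly in $\{\varphi=c\}$. If $x_j\to x$ and the leaves through $x_j$ converge to $H$, then $\varphi=\varphi(x)$ on $H\cap\Omega$, so $H$ is the leaf through $x$. Q.E.D.

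**Lemma 2.** (i) *If $r$ is admissible, then $\varphi_v$ is flat for all $v\in E$.*

(ii) *If $\varphi_v$ is flat for all $v\in\bar E$, then $r$ is admissible.*

(iii) *Suppose in* (ii) *that $r$ is differentiable and that no nonconstant $\varphi_v$, $v\in\bar E$, has a critical point. Then* (1.1) *is sufficient at feasible points, for all $b$ and all concave differentiable $g$.*

*Proof.* (i) Choose $w$ with $\|w\|=1$ and $\partial\|w\|=\{v\}$, so that

$$\|tw+u\|-t\to v^Tu\qquad(t\to\infty).\tag{2.1}$$

Let $y$ be a local minimizer of $\varphi_v$ on a segment $K$, and take $b=r(y)-tw$, $t>0$. Since $\|r(x)-b\|\ge\varphi_v(x)-\varphi_v(y)+t$, the point $y$ is a local, and so a global, solution of (P). By (2.1), $y$ minimizes $\varphi_v$ on $K$.

Now let $\varphi_v(x)<c<\varphi_v(z)$, and suppose that $\varphi_v(y)\ge\varphi_v(z)$ for some $y$ strictly between $x$ and $z$. Moving from $y$ to $z$, let $z'$ be the first point where $\varphi_v=c$, or $z$ if there is none. Then $\varphi_v$ has a minimizer on $[y,z']$ other than $y$. This is a local minimizer on $[x,z']$ with value at least $c$, a contradiction. The same applies to $-v$. Thus whenever $\varphi_v(x)\ne\varphi_v(z)$, the values between $x$ and $z$ lie strictly between these two. A continuous function with this property is flat.

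(ii) Write $\Delta(x)=\|r(x)-b\|$. Let $\Delta(z)<\Delta(x)$, and let $y$ be strictly between $x$ and $z$. Choose $v\in\bar E$ with $v^T(r(y)-b)=\Delta(y)$. Whether $\varphi_v$ is constant or strictly monotone on $[x,z]$, we obtain $\Delta(y)<\Delta(x)$. So $x$ is not a local solution.

(iii) Let $x$ satisfy (1.1), and let $z$ be feasible with $\Delta(z)<\Delta(x)$. Each extreme point $v$ of $\partial\|r(x)-b\|$ lies in $\bar E$ and has $\varphi_v(z)<\varphi_v(x)$. By Lemma 1, $v^TA(z-x)<0$, and this extends to the whole subdifferential. However, $\lambda^TG(z-x)\ge\lambda^Tg(z)\ge0$. Q.E.D.

*Remark.* If the objective is convex for every $b$, then (2.1) makes both $\varphi_v$ and $-\varphi_v$ convex for $v\in E$, so that $r$ is affine.

## 3. Linear Relations Between Flat Functions

A finite family $F$ of nonconstant flat functions on a ball $B$ is a *system* if any two members have either the same leaf at every point of $B$, or different leaves at every point of $B$. The set where two leaves agree is closed. Hence any finite family becomes a system on a suitable ball, which may be chosen inside any given open set.

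Members with the same leaves form a *class*. Let $V$ be the span of $F$ modulo constants, and $V_\alpha$ the span of the class $\alpha$. A function constant on the leaves of two different classes is locally constant, so

$$V_\alpha\cap V_\beta=\{0\}\qquad(\alpha\ne\beta).\tag{3.1}$$

The system is *tight* if it still spans $V$ after any one or two classes are deleted. Equivalently, no nonzero linear map on $V$ vanishes on all but at most two classes. Shrinking $B$ preserves classes and tightness.

Take coordinates $(s,y)\in R\times R^{n-1}$ centered in $B$, with the $s$-axis contained in none of the leaves through the origin. Each $\varphi\in F$ is strictly monotone on the interval $I$ of this axis lying in $B$. Its leaf through $(a,0)$ has an equation

$$s=a+z_\varphi(a)^Ty,$$

with $z_\varphi$ continuous. Let $\mu_\varphi$ be the Stieltjes measure $d\varphi(a,0)$.

**Lemma 3.** *If $\sum c_\varphi\varphi$ is constant, then for each multi-index $\kappa$ there is a polynomial $p_\kappa$ of degree less than $|\kappa|$ (with $p_0=0$) such that*

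$$\sum c_\varphi z_\varphi^\kappa\,\mu_\varphi=p_\kappa(a)\,da\qquad\text{on }I.\tag{3.2}$$

*Proof.* Let $\omega$ be smooth, with support in the interior of a compact interval $I'\subset I$. For small $y$, the map $a\mapsto a+z_\varphi(a)^Ty$ is increasing on $I'$, because distinct leaves do not meet in $B$. Its image contains the support of $\omega$. Therefore

$$\int\omega(s)\,d_s\varphi(s,y)=\int_{I'}\omega\big(a+z_\varphi(a)^Ty\big)\,d\mu_\varphi(a).$$

Multiply by $c_\varphi$ and sum; the left side becomes zero. Applying $\partial_y^\kappa$ at $y=0$ shows that the measure in (3.2) annihilates $\omega^{(|\kappa|)}$ for every $\omega$. Q.E.D.

**Lemma 4.** *Let $F$ be tight. On some subinterval of $I$, each $z_\varphi$ is affine and $\mu_\varphi=w_\varphi\,da$ with $w_\varphi$ a nonzero rational function.*

*Proof.* We first show that these functions are algebraic. Fix $\varphi$. By tightness there is a linear relation in which $\varphi$ has coefficient 1 and no other member of its class occurs. Choose $\eta\in R^{n-1}$ and a subinterval $J$ on which the functions $\zeta_\alpha=\eta^Tz_\alpha$ for different classes never agree. Grouping (3.2) by classes gives measures $\nu_\alpha$ and polynomials $p_k$ with

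$$\sum_\alpha\zeta_\alpha^k\,\nu_\alpha=p_k\,da,\qquad\deg p_k<k.\tag{3.3}$$

Inversion of a Vandermonde matrix gives $\nu_\alpha=w_\alpha\,da$, with $w_\alpha$ continuous. Shrink $J$ so that each $w_\alpha$ vanishes either everywhere or nowhere. Let $d$ be the number of the latter kind. They include $w_\varphi$, since $\varphi$ is strictly monotone on $J$.

The Hankel matrix $(p_{i+j})_{0\le i,j<d}$ is nonsingular on $J$, being a product of two Vandermonde matrices and a nonsingular diagonal matrix. The monic polynomial $\zeta^d+\sum_{j<d}\pi_j\zeta^j$ whose roots are the $d$ corresponding $\zeta_\alpha$ satisfies $\sum_j\pi_jp_{i+j}=-p_{i+d}$. So its coefficients are rational in $a$, and its roots, being simple, are analytic and algebraic. Solving the Vandermonde systems supplied by (3.2) shows the same for $w_\varphi$ and $w_\varphi z_\varphi$, and hence for $z_\varphi$. We repeat this for every member of $F$, shrinking $J$ each time.

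Next, embed all the $w_\varphi$ and all components of the $z_\varphi$ in a finite Galois extension of the field $R(a)$. Let $\sigma$ be in its Galois group. For any linear relation, (3.2) gives

$$\sum_\psi c_\psi\,\sigma(w_\psi)\,\sigma(z_\psi)^\kappa=\sum_\psi c_\psi\,w_\psi\,z_\psi^\kappa\qquad\text{for all }\kappa.$$

The families $(z^\kappa)_\kappa$ for distinct vectors $z$ are linearly independent, so we may compare the coefficients of $\sigma(z_\varphi)^\kappa$. Using brackets for indicators, we find that

$$\delta(\psi)=[z_\psi=z_\varphi]\,\sigma(w_\psi)-[z_\psi=\sigma(z_\varphi)]\,w_\psi$$

respects every linear relation. It therefore extends to a real linear map on $V$. This map vanishes on all but at most two classes, so it is zero. The equation $\delta(\varphi)=0$ forces $\sigma(z_\varphi)=z_\varphi$ and $\sigma(w_\varphi)=w_\varphi$. As $\sigma$ was arbitrary, both are rational.

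Finally, return to (3.3). Let $\pi(\zeta)=\sum\pi_j\zeta^j$ now be the product of the factors $\zeta-\zeta_\beta$ over the classes not containing $\varphi$. Then

$$w_\varphi\,\pi(\zeta_\varphi)\,\zeta_\varphi^k=\sum_j\pi_jp_{j+k}\qquad(k\ge0),$$

and $w_\varphi\pi(\zeta_\varphi)\ne0$. The finite poles of the right side have orders bounded independently of $k$, and its degree at infinity is at most $k+O(1)$. Hence $\zeta_\varphi$ is a polynomial of degree at most one. This holds for a dense set of $\eta$, so $z_\varphi$ is affine. Q.E.D.

We regard hyperplanes as points $P$ of the projective space of nonzero affine functions, and write $\ell_P$ for a representative of $P$. The constants represent the hyperplane at infinity. A line in this space is a *pencil*. A function *belongs to* a pencil if it is a function of the ratio of two independent members of that pencil. A nonconstant function belongs to at most one pencil.

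**Theorem 1.** *Let $F$ be tight. On a smaller ball, each $\varphi\in F$ belongs to a real pencil, and different classes have different pencils. Modulo constants,*

$$\varphi=\sum_P\big(\rho_P(\varphi)\log\ell_P+\Pi_P(\varphi)\big),\qquad\sum_P\rho_P(\varphi)=0.\tag{3.4}$$

*Here $P$ runs over finitely many real points of the pencil of $\varphi$, each $\ell_P$ is positive on the ball, and $\Pi_P(\varphi)$ is a polynomial in $\ell/\ell_P$, where $\ell$ is another member of the pencil. The maps $\theta_P=(\rho_P,\Pi_P)$, with $\Pi_P$ taken modulo constants, extend linearly to $V$.*

*Proof.* Write $z_\varphi=z_0+az_1$. The leaves are then the level sets of $t=(s-z_0^Ty)/(1+z_1^Ty)$, and $\varphi=f(t)$ with $f'=w_\varphi$. Partial fractions give (3.4), at first with complex points $P$.

Consider any linear relation, and form the corresponding combinations $\rho_P$, $\Pi_P$. In homogeneous coordinates, the rational 1-forms $\rho_P\,d\ell_P/\ell_P+d\Pi_P$ have sum zero. Each has poles only on its own hyperplane, so none has a pole. Their coefficients are homogeneous of degree $-1$, so they all vanish. Evaluation on the Euler field gives $\rho_P=0$, and then $\Pi_P$ is constant. This proves linearity.

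If $\theta_P\ne0$, tightness shows that it is nonzero on at least three classes. Thus $P$ is the intersection of distinct real pencils, and is real. Q.E.D.

We call $P$ a *pole* of $\varphi$ if $\theta_P(\varphi)\ne0$. The following consequences will be used repeatedly:

* every member has a pole, and has a second one if some $\rho_P(\varphi)\ne0$;
* members with two common poles are in the same class;
* every pole of the system is a pole of members of at least three classes.

## 4. The Classification of Norms

Choose a finite set $E_0\subset E$ such that every cubic form vanishing on $E_0$ vanishes on $E$. This is possible because the cubic forms have finite dimension. A union of at most three proper subspaces is the common zero set of some cubic forms, so it contains $E$ whenever it contains $E_0$.

**Lemma 5.** *Let $r$ be admissible. Suppose that the nonconstant $\varphi_v$, $v\in E_0$, form a tight system on some ball, with just one pole. Suppose also that $E_0$ spans $R^m$ after the vectors of any one class are deleted. Then a projective change of parameters makes $r$ a polynomial on all of $\Omega$.*

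*Proof.* Let $P$ be the pole and put $\Omega_+=\Omega\cap\{\ell_P>0\}$. Change parameters on $\Omega_+$ so that $P$ is at infinity. On some ball $B$, $r$ agrees with a polynomial map $\hat r$, and each member of the system satisfies

$$\varphi_v(x)=v^T\hat r(x)=p_v(\xi_v^Tx).$$

If this identity holds near a point, then the leaves near that point are normal to $\xi_v$. By Lemma 1 it then holds throughout the part of $\Omega_+$ in a slab about the point. Let $S_v$ be the largest open slab normal to $\xi_v$, possibly of infinite width, which contains $B$ and in which the identity holds.

If $\bigcap S_v$ does not contain $\Omega_+$, it has a boundary point $x\in\Omega_+$ lying on only one of the finitely many bounding hyperplanes. The $v$ with $x\in\partial S_v$ belong to one class. The remaining vectors of $E_0$ span $R^m$, so $r=\hat r$ near $x$. A slab can therefore be enlarged, which is a contradiction.

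Thus $r=\hat r$ on $\Omega_+$. In the original parameters, a nonconstant polynomial in $\ell/\ell_P$ is unbounded near each point where $\ell_P=0$ and $\ell\ne0$. Since $r$ is continuous, $\Omega_+=\Omega$. Q.E.D.

**Theorem 2.** *Suppose that* (C1) *fails, and let $r$ be a model which is not a curve model. Then $r$ is admissible if and only if, after a projective change of parameters, it is a polynomial map satisfying*

$$v^Tr(x)=p_v(\xi_v^Tx)\qquad\text{for all }v\in E,\tag{4.1}$$

*where $\|\xi_v\|_2=1$ and the polynomial $p_v$ is monotone on the interval $\xi_v^T\Omega$.*

*Proof.* The form (4.1) passes to $\bar E$ by compactness. A monotone polynomial is constant or strictly monotone, so Lemma 2 gives sufficiency.

Let $r$ be admissible. Condition (C1) fails for $E_0$; in particular, two proper subspaces cannot cover $E_0$. If the nonconstant $\varphi_v$, $v\in E_0$, had the same leaf at every point, $r$ would be a curve model. So they form a system $F$ with at least two classes on some ball.

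The map $v\mapsto\varphi_v$ takes $R^m$ onto $V$, and coverings of $F$ pull back to coverings of $E_0$. Hence $F$ is not covered by two proper subspaces, and no independent functionals $e_1,e_2$ on $V$ satisfy $e_1e_2(e_1+e_2)=0$ on $F$. Each $V_\alpha$ is proper by (3.1), so $E_0$ spans $R^m$ after any one class is deleted.

*The system is tight.* Otherwise some nonzero functional $e$ vanishes on all classes except possibly $\alpha$ and $\beta$. It is nonzero on both $V_\alpha$ and $V_\beta$, or two proper subspaces would cover $F$. By (3.1), there is a functional $e_1$ equal to $e$ on $V_\alpha$ and to zero on $V_\beta$. Put $e_2=e-e_1$. Then $e_1,e_2$ are independent and $e_1e_2(e_1+e_2)=0$ on $F$, a contradiction.

Apply Theorem 1, and suppose that there are at least two poles.

*All the maps $\Pi_P$ vanish.* Let $\Pi_P(\varphi)\ne0$ for some $\varphi\in F$, with pencil $\Lambda$. For any other pole $Q$, let $S$ be the subspace of those $\psi\in V$ for which $\Pi_P(\psi)$ is a polynomial in $\ell_Q/\ell_P$. A member of $F$ which has both poles, or lacks the pole $P$, lies in $S$. Hence $F\subset S\cup\ker\theta_Q$, and so $S=V$. It follows that $Q\in\Lambda$. Thus all the poles lie on $\Lambda$.

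Now take a member $\psi$ with a different pencil $\Lambda'$. It has exactly one pole $P'$, so $\Pi_{P'}(\psi)\ne0$. By the same argument all the poles lie on $\Lambda'$. This is impossible, since two pencils share at most one point.

*The logarithmic case is impossible.* Every member now has at least two poles. As there are at least two pencils, the poles are not collinear. The Sylvester–Gallai theorem [3] states that a finite noncollinear set in real projective space has exactly two points on some line. Let $P,Q$ be two such poles. A member having both of them has no other pole, so

$$\rho_P\,\rho_Q\,(\rho_P+\rho_Q)=0\qquad\text{on }F.$$

The functionals $\rho_P,\rho_Q$ are independent, since otherwise all members with the pole $P$ would be in one class. This is again a contradiction.

There is therefore only one pole, and by Lemma 5 we may take $r$ to be a polynomial. For any $v\in E$, the polynomial $\varphi_v$ is flat. If it is nonconstant, it is constant on the entire hyperplane of each leaf. These hyperplanes are then disjoint, and so parallel, which gives (4.1). Q.E.D.

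**Theorem 3.** *For any norm on $R^m$, the following are equivalent.*

(i) *There is an exceptional model, with some number $n$ of parameters.*

(ii) *There is an analytic exceptional model with $n=2$ for which* (1.1) *is sufficient, for all $b$ and all concave differentiable $g$.*

(iii) *Condition* (C1) *or condition* (C2) *holds.*

*Proof.* If (C1) holds, take

$$r(x)=u_1\log x_1+u_2\log x_2,\qquad x_1,x_2>0.$$

Each $\varphi_v$, $v\in\bar E$, is a multiple of $\log x_1$, $\log x_2$ or $\log(x_1/x_2)$. If (C2) holds, take

$$r(x)=Lx+q(x),\qquad\|x\|_2<\tfrac12.$$

Then $\varphi_v=t+c_vt^2$, where $t=v^TLx$ and $|2c_vt|<1$. Neither model is projective, both have Jacobian of rank 2 somewhere, and Lemma 2 applies to both. So (iii) implies (ii), which implies (i).

Now let $r$ be exceptional and let (C1) fail. We may assume that $r$ has the form (4.1). Its degree is at least 2, and two nonconstant $\varphi_v$ have independent directions $\xi_v$. Both properties survive restriction to a generic plane meeting $\Omega$, so we may take $n=2$.

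Let $\langle\cdot\rangle$ denote the mean over a closed disc in $\Omega$ for which $\langle r''\rangle\ne0$. Put $L=\langle r'\rangle$ and $q_0(x)=\langle r''\rangle[x,x]$. Then

$$L^Tv=\langle p_v'\rangle\,\xi_v,\qquad v^Tq_0(x)=\langle p_v''\rangle\,(\xi_v^Tx)^2.$$

Since $p_v'$ does not change sign, $|\langle p_v'\rangle|=\langle\|\nabla\varphi_v\|_2\rangle$. The right side defines a norm on the polynomials of bounded degree modulo constants. Hence $L$ has rank 2, and there is a constant $C>0$, independent of $v$, with $|\langle p_v''\rangle|\le C|\langle p_v'\rangle|$. Thus (C2) holds with $q=q_0/C$. Q.E.D.

**Corollary.** *If the norm is smooth or strictly convex, every admissible model is projective or is a curve model.*

*Proof.* Under (C1), the unit ball meets the span of $u_1,u_2$ in a polygon, which is impossible. Suppose that (C2) holds.

If the norm is smooth, $E$ is the whole dual sphere. The forms $v^Tq$ then make up a linear space of forms of rank at most one, so they are multiples of a single square. Consequently $L^Tv$ has a fixed direction for a dense set of $v$, although $L$ has rank 2.

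If the norm is strictly convex, put $u=q(1,0)+q(0,1)$. Then $v^Tu=c_v\|L^Tv\|_2^2$, so $u\ne0$. Choose $v_0\in\bar E$ with $v_0^Tu=\|u\|$, and a unit vector $\eta$ orthogonal to $L^Tv_0$. Since

$$v^T\big(u-tq(\eta)\big)=c_v\big(\|L^Tv\|_2^2-t(v^TL\eta)^2\big),$$

we have $\|u-tq(\eta)\|=\|u\|$ for $0\le t\le1$. So $q(\eta)=0$, and every $v\in E$ is orthogonal to $u$ or to $L\eta$. This implies (C1). Q.E.D.

*Remark.* For these norms, curve models apart, sufficiency of (1.1) for all data and all affine constraints occurs only when a change of parameters makes $r$ affine. This is the case treated by the dual problem (DL) of [14].

**Example.** Let $R^5$ be the space of trigonometric polynomials in $\tau$ of degree at most 2, with the maximum norm. Then $E$ consists of the point evaluations and their negatives. A product of nonzero trigonometric polynomials is nonzero, so (C1) fails. However, (C2) holds with $Lx=x_1\cos\tau+x_2\sin\tau$ and $q(x)=(Lx)^2$.

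## 5. Injective Models and the $L_1$ Norm

**Theorem 4.** *A norm on $R^m$ has an injective, admissible, nonprojective model with $n=m$ if and only if one of the following holds.*

(a) *The space is a direct sum of two nonzero subspaces, and the norm is the maximum of the norms of the two components.*

(b) *The space is isometric to the space of Lipschitz functions, modulo constants, on a metric space of $m+1$ points.*

(c) *Some hyperplane through the origin contains all but at most two of the pairs $\pm v$ in $E$.*

*Proof.* Condition (a) says that $E$ lies in the union of two complementary proper subspaces. In this case, use injective projective models with different denominators in the two summands.

In case (b), take $r(x)=(0,\log x_1,\dots,\log x_m)$. With $x_0=1$, each $\varphi_v$ is a multiple of some $\log(x_i/x_j)$. This is the familiar chart for the Hilbert geometry of a simplex [9].

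In case (c), we may suppose that (a) fails, so that exactly two pairs lie outside the hyperplane. Choose coordinates $u_1,\dots,u_m$ so that these are multiples of the functionals $u_m$ and $u_1-u_m$, while the other elements of $E$ do not involve $u_m$. On $\{x_m<0\}$, let $t(x)$ be the positive root of

$$t^2-x_1t+x_m=0,$$

and put $r(x)=(x_1,\dots,x_{m-1},t(x))$. The two roots $t$ and $x_1-t$ have hyperplanes as level sets, so they are flat. Lemma 2 applies in all three cases.

Conversely, let $r$ be injective, admissible and nonprojective, and let (a) and (c) fail. We may take $E_0$ to contain at most one vector from each pair, and either to represent all of $E$ or to have more than $m(m+1)/2$ elements. Conditions (a) and (c) also fail for $E_0$.

By invariance of domain, no $\varphi_v$ with $v\ne0$ is constant on a ball, and no two members of $E_0$ share a leaf. So $V=R^m$, the classes are single vectors, and the system is tight. Apply Theorem 1. Since $r$ is now analytic and injective on a ball, $A$ is nonsingular at some point $x_0$ of it. A *circuit* is a minimal dependent subset of $E_0$. Each circuit has at least three elements, and by tightness each vector of $E_0$ lies in one.

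Suppose that $\Pi_P\ne0$ for some $P$. Put $P$ at infinity and $x_0$ at the origin. For $v\in E_0$, the part of $\Pi_P(\varphi_v)$ of degree $k$ has the form $c_v(v^TAx)^k$, and it depends linearly on $v$. On a circuit, these powers are proportional in suitable coordinates to

$$x_1^k,\ \dots,\ x_j^k,\ (x_1+\dots+x_j)^k,\qquad j\ge2.$$

They are independent for $k\ge2$, so only $k=1$ occurs. The assignment $v\mapsto c_vv$ then extends to a linear map having every vector of $E_0$ as an eigenvector. As (a) fails, all the $c_v$ equal one nonzero constant. Thus $P$ is a pole of every member, and there can be no other pole. Lemma 5 now makes $r$ projective, a contradiction.

Hence all $\Pi_P$ vanish. Form the bipartite graph joining each $v\in E_0$ to the poles of $\varphi_v$. Let $v_1,P_1,\dots,v_k,P_k$ be a cycle in it, and put $P_0=P_k$. The gradient $A^Tv_i$ at $x_0$ is a nonzero multiple of the gradient of $\log(\ell_{P_i}/\ell_{P_{i-1}})$. The latter gradients have sum zero, so $v_1,\dots,v_k$ are dependent.

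In a circuit, each member has at least two poles, and each of these is shared with another member. The corresponding subgraph therefore contains a cycle, and by minimality every such cycle passes through all members of the circuit. A third pole of any member would give a chord of this cycle, or a path of length two to another member. Either would produce a cycle omitting a member. So every $v\in E_0$ has exactly two poles.

The injective linear map $v\mapsto(\rho_P(\varphi_v))_P$ thus takes each $v\in E_0$ to a multiple of the difference of two coordinate vectors. Regard these as the edges of a graph on the poles. The graph is connected, since (a) fails, and so it has $m+1$ vertices. In particular $|E_0|\le m(m+1)/2$, and $E_0$ represents all of $E$. Dually, $R^m$ is the space of functions $u$ on the vertices modulo constants, and

$$\|u\|=\max_{PQ\text{ an edge}}|u(P)-u(Q)|/d_{PQ}$$

for some $d_{PQ}>0$. This is the Lipschitz norm for the shortest path metric, so (b) holds. Q.E.D.

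In the $L_\infty$ norm, Lemma 2 says that a model is admissible exactly when each component is flat. This includes generalized rational functions [7]. The Corollary covers $L_p$ for $1<p<\infty$. There remains $L_1$, which satisfies (C1).

**Theorem 5.** *In the $L_1$ norm on $R^m$, the range of a real analytic exceptional model lies in an affine subspace of dimension at most three. For $m\ge3$ this bound is attained.*

*Proof.* For $m=3$, condition (c) holds, and the model constructed in Theorem 4 attains the bound. For larger $m$, add zero components.

Here $E=\{\pm1\}^m$, so replacing two components $r_i,r_j$ by the single component $r_i\pm r_j$ preserves admissibility. An analytic admissible model is a curve model exactly when $A$ has rank at most one everywhere. Suppose that $A$ has rank at least two somewhere, and that the components span at least four dimensions modulo constants. We show by induction on $m$ that $r$ is projective.

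If the components are dependent modulo constants, a suitable merger preserves their span, and induction applies. If they are independent and $m\ge5$, arrange that $r_1,r_2$ have independent gradients somewhere. The two models obtained by merging $r_3\pm r_4$ are projective. They share the nonconstant component $r_1$, and hence a denominator, so $r$ is projective.

It remains to treat $m=4$ with independent components. On a suitable ball we have $V=R^4$, and the eight sign vectors with $v_4=1$ form a system $F$ with at least two classes. No three of these vectors are dependent. Writing $\chi(v)=v_1v_2v_3v_4$, we have $\sum_{v\in F}\chi(v)vv^T=0$. So for every functional $e$,

$$\sum_{v\in F}\chi(v)\,e(v)\,v=0.\tag{5.1}$$

*No class spans three dimensions.* Suppose that $V_\alpha=\ker e$, and let $F_1$ consist of the members outside $\alpha$. By (3.1) each forms a class by itself and has $e\ne0$. By (5.1) they satisfy a relation with all coefficients nonzero, and so number at least four. Scale them so that $e=1$ on $F_1$.

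Their differences are nonconstant, analytic, and constant on the leaves of $\alpha$. They are therefore flat on a smaller ball. The relation shows that $F_1$, together with these differences, is a tight system. Apply Theorem 1, and let $\Lambda$ be the pencil of the differences.

If there is a pole $P\notin\Lambda$, then $\theta_P$ has the same nonzero value on all of $F_1$. As the pencils are distinct, there is only one such pole, and $\Pi_P=0$. Each member of $F_1$ then has a second pole, which no other member of $F_1$ shares. This contradicts the relation.

So each $\varphi\in F_1$ has a single pole $Q\in\Lambda$, and $\varphi=\Pi_Q(\varphi)$. If $\psi\in F_1$ had a different pole, $\Pi_Q(\varphi-\psi)=\varphi$ would belong to $\Lambda$, which is false. Put the common pole at infinity. Then $\varphi$, $\psi$ and $\varphi-\psi$ are polynomials in three pairwise independent linear forms. The $k$th powers of such forms are independent for $k\ge2$, so all three polynomials are affine. The differences are then proportional, and any three members of $F_1$ are dependent. This is a contradiction.

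*There is only one pole.* Every class now has at most two members, so the union of two classes is independent by (3.1). Hence (5.1) shows that $F$ is tight, and Theorem 1 applies.

Let $S_P$ be the set of members having the pole $P$. For $P\ne Q$, the set $S_P\cap S_Q$ lies in one class. It cannot be a single member, because $\sum\chi(v)\,\theta_P(v)\otimes\theta_Q(v)=0$. So it is empty or is a class of two members.

If there are two poles, then $|S_P|+|S_Q|\le10$, and we may assume that $|S_Q|\le5$. Then $\theta_Q$ vanishes on three independent vectors, and has rank one. Since $S_Q$ meets at least three classes, $\Pi_Q=0$. Every member of $S_Q$ therefore has another pole, so $S_Q$ is a union of classes of two members. This gives $|S_Q|\ge6$, a contradiction.

*The degree is one.* Put the pole at infinity, so that $\varphi_v=p_v(\xi_v^Tx)$ for $v\in F$. Suppose that $r$ is not affine. Restrict it to a generic plane, on which it remains nonaffine and the directions of different classes remain distinct. Let $T(v)$ be the $2\times2$ Hessian of $\varphi_v$ at a point where $r''\ne0$.

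For $v\in F$, $T(v)$ is a multiple of $\xi_v\xi_v^T$. By tightness it is nonzero on at least three classes, so $T$ maps $R^4$ onto the symmetric matrices. Thus $\det T(v)$ is a quadratic form of rank three, with radical $\ker T$. It vanishes at all sign vectors, so it is diagonal, and $\ker T$ is a coordinate axis. Two sign vectors differing only in that coordinate have the same nonzero value of $T$, and so determine the same class. The axis therefore lies in every $V_\alpha$, contrary to (3.1).

Hence $r$ is projective on a ball, and by analyticity it is projective on $\Omega$. Q.E.D.
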